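# Nearly matching bounds on the private release of down-sets of a partial order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagram of an integer partition is a down-set of the grid. The sharp lower bounds on its private release switch small, mutually incomparable groups of cells on and off. We ask whether this argument gives the right answer for every partial order. For a finite poset $P$ and $0<\varepsilon\le1$, let $\alpha$ be the largest number of elements that can be covered by mutually incomparable sets of size at most $\lceil 1/\varepsilon\rceil$. We show that the minimax $L_1$-risk of releasing a down-set of $P$ under $\varepsilon$-differential privacy lies between $\Omega(\alpha)$ and $O(\alpha\log(2/\varepsilon))$, and that the upper bound is attained in polynomial time. The logarithm can be dropped for posets of dimension two. In general it cannot be replaced by anything of smaller order than its fourth root. As an application, we determine the order of the risk for plane partitions and their analogues in every fixed dimension.

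*Keywords:* Randomized algorithms, Differential privacy, Integer partitions, Partially ordered sets

## 1. Introduction

Differential privacy [1] limits the influence of a single record on a published statistic. The accuracy that remains possible depends on the structure of the statistic, and integer partitions are a case where structure helps a great deal. Motivated by password frequency lists, Blocki et al. [2] released a partition of $N$ with $L_1$-error $O(\sqrt N/\varepsilon)$. Aldà and Simon [3] used Assouad's Lemma to prove a lower bound of $\Omega(\sqrt{N/\varepsilon})$. For $\varepsilon\le1$ and sufficiently large $N$, the correct order is now known to be $\sqrt{N\log(2/\varepsilon)/\varepsilon}$. The upper bound is due to Suresh [4] and the lower bound to Manurangsi [5].

The lower bounds in [3,5] encode a bit vector as a partition. In terms of Young diagrams, each bit controls its own group of about $1/\varepsilon$ cells, which is too small to be detected reliably. Cells controlled by different bits are incomparable in the product order of the grid, since either may be present without the other. This argument uses nothing about a diagram except that it is a *down-set* of a partial order. One may therefore ask whether its success is an accident of the grid. If a poset has no large family of small incomparable groups, can its down-sets always be released accurately?

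In this work, we show that they can, up to a factor that does not depend on the poset. Let $0<\varepsilon\le1$ and $m=\lceil1/\varepsilon\rceil$. Let $\alpha_m(P)$ be the largest total size of mutually incomparable subsets of a finite poset $P$, each with at most $m$ elements. We prove that the minimax risk $R^\star(P,\varepsilon)$ of releasing a down-set satisfies
$$\Omega(\alpha_m(P))\le R^\star(P,\varepsilon)\le O\big(\alpha_m(P)\log(2/\varepsilon)\big)$$
with absolute constants (Theorem 3). The mechanism provides pure differential privacy and runs in time polynomial in $|P|$, while the lower bound also holds for $(\varepsilon,\delta)$-differential privacy with $\delta\le\varepsilon/30$. For posets of dimension at most two the logarithm disappears. This covers integer partitions with arbitrary public upper and lower bounds on their parts. On the other hand, we construct posets whose risk exceeds $\alpha_m(P)$ by a factor of order $\log^{1/4}(1/\varepsilon)$ (Theorem 4). So some power of the logarithm is needed in general. We do not determine the best exponent between $1/4$ and $1$.

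The same mechanism is optimal for down-sets of $\mathbb N^d$ with at most $N$ cells. For fixed $d\ge2$ and $\varepsilon\le 1$, their minimax risk has order
$$\min\big\{N,\ (N\log(2/\varepsilon))^{1-1/d}\,\varepsilon^{-1/d}\big\}$$
(Theorem 5). The case $d=2$ is the result of [4,5], and $d=3$ gives the rate for plane partitions.

The bounds previously available for general posets are of two kinds. The first depends on the width $w$. By Dilworth's Theorem [6], $P$ splits into $w$ chains, and one noisy count per chain gives risk $O(w/\varepsilon)$. This can be too large by a factor of order $1/\varepsilon$, and for integer partitions it only gives $O(\sqrt N/\varepsilon)$. Width also governs the bounds of Ghazi et al. [7] for private isotonic regression, a broader problem in which many records may sit at one element. The second kind is metric. Boedihardjo et al. [8] bound the optimal error on a metric space from both sides by packing numbers of balls. In our setting these are balls in the lattice of all down-sets, which may be exponentially large, and their mechanism samples from a net of that lattice. Joseph et al. [9] study a different problem, in which every user contributes a whole partially ordered record to a sum.

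Our mechanism replaces Dilworth's chains by random blocks of size $m$, chosen so that every down-set cuts them little on average. It publishes one noisy bit per block and fits a down-set to these bits. Several ingredients have precedents. Fitting a monotone object to noisy values goes back to Hay et al. [10], and coarsening before adding noise is used in [4]. The blocks resemble the low-crossing structures of Chazelle and Welzl [11], and we find them by solving a game with a no-regret algorithm, as in [12]. The error analysis combines random sampling in the style of Clarkson and Shor [13] with a Kraft-type identity, used as in Barron and Cover [14]. To compare the two bounds we use the isolation technique of Valiant and Vazirani [15]. Fox [16] and Fox and Pham [17] also extract incomparable sets from posets with few comparable pairs, with losses that grow with the size of the poset.

## 2. Down-sets, clustered sets, differential privacy

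Throughout the paper, $0<\varepsilon\le1$ and $m=\lceil1/\varepsilon\rceil$, so that $1\le\varepsilon m\le2$. Logarithms are binary, $\mathbb N=\{1,2,\dots\}$ and $[k]=\{1,\dots,k\}$. We make no attempt to optimize constants.

*Partitions as down-sets.* Let $P$ be a non-empty, publicly known poset, finite unless stated otherwise. For $S\subseteq P$, let ${\downarrow}S$ be the set of all $x$ with $x\le y$ for some $y\in S$, and define ${\uparrow}S$ dually. A set $I$ is a *down-set* if ${\downarrow}I=I$. We identify sets with their indicator vectors, so $\|I-J\|_1$ is the size of the symmetric difference. Two down-sets are *adjacent* if their distance is 1. Any two down-sets $I,J$ are joined by $\|I-J\|_1$ steps between adjacent down-sets, first down to $I\cap J$ and then up to $J$.

An integer partition $f$ corresponds to the down-set $\{(i,j):j\le f_i\}$ of $\mathbb N^2$. This correspondence preserves $L_1$-distances, so adjacency has the same meaning as in [3–5].

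**Definition 1.** A mechanism $\mathcal M$ maps each down-set of $P$ to a random down-set of $P$. It is *$(\varepsilon,\delta)$-differentially private* if
$$\Pr[\mathcal M(I)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal M(J)\in\mathcal E]+\delta$$
for all adjacent $I,J$ and all sets $\mathcal E$ of outputs. If $\delta=0$, it is *$\varepsilon$-differentially private*.

Iterating along a shortest path shows that, whenever $\|I-J\|_1\le m$,
$$\Pr[\mathcal M(I)\in\mathcal E]\le e^{2}\big(\Pr[\mathcal M(J)\in\mathcal E]+m\delta\big).\tag{1}$$
The risk and the minimax risk are
$$R(I,\mathcal M)=\mathbb E\|\mathcal M(I)-I\|_1,\qquad R^\star(P,\varepsilon)=\inf_{\mathcal M}\max_I R(I,\mathcal M),$$
where $\mathcal M$ ranges over the $\varepsilon$-differentially private mechanisms.

*Two relaxations of an antichain.* The first of the following notions yields the lower bound, and the second yields the upper bound.

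**Definition 2.** A finite set $S\subseteq P$ is *$m$-clustered* if it can be partitioned into *clusters* of size at most $m$ such that elements of different clusters are incomparable. It is *$m$-sparse* if at most $m|S|$ pairs $(x,y)\in S^2$ satisfy $x\le y$. We write $\alpha_m(P)$ for the largest size of an $m$-clustered set and, for $\lambda\ge0$, we put
$$\beta_{m,\lambda}(P)=\max\{\,|S|-\lambda|{\downarrow}S| : S\text{ is $m$-sparse}\,\}.$$

Thus $\beta_{m,0}(P)$ is the largest size of an $m$-sparse set. Both $\alpha_1(P)$ and $\beta_{1,0}(P)$ equal the width. The parameter $\lambda$ lets us exploit a bound on the size of the input, which is needed in Section 7.

**Proposition 1.** *Every $m$-sparse set $S$ has a subset $S'$ with $|S'|\ge|S|/2$ in which each element is comparable with at most $4m$ elements, itself included.*

**Proof.** On average, an element of $S$ is comparable with at most $2m$ elements of $S$. Apply Markov's inequality. □

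## 3. Some prerequisites from statistics and optimization

We need a private form of Assouad's Lemma [18]. It is a routine variant of the arguments in [3,5], and we include the proof for completeness.

**Lemma 1.** *Let $I_v$, $v\in\{0,1\}^r$, be down-sets and let $w_1,\dots,w_r\ge0$. Suppose that $\|I_u-I_v\|_1\ge\sum_{i:u_i\ne v_i}w_i$ for all $u,v$, and that $\|I_u-I_v\|_1\le m$ whenever $u,v$ differ in one coordinate. Then every $(\varepsilon,\delta)$-differentially private mechanism with $\delta\le\varepsilon/30$ has risk at least $\frac1{60}\sum_iw_i$ on some $I_v$.*

**Proof.** Choose $\hat v$ so that $I_{\hat v}$ is closest to the output. On input $I_v$, the triangle inequality gives
$$\sum_{i:\hat v_i\neq v_i}w_i\le2\|\mathcal M(I_v)-I_v\|_1.$$
Let $u,v$ differ only in coordinate $i$. Applying (1) to the event $\hat v_i=u_i$ and using $m\delta\le1/15$, we get
$$\Pr\nolimits_u[\hat v_i\ne u_i]+\Pr\nolimits_v[\hat v_i\ne v_i]\ge e^{-2}-\tfrac1{15}>\tfrac1{15}.$$
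For uniformly random $v$, each coordinate of $\hat v$ is therefore wrong with probability at least $1/30$. □

We also use the following published results.

*Hoeffding's Lemma* [19]. If $\xi$ has mean zero and takes values in an interval of length $\ell$, then $\mathbb Ee^{\theta\xi}\le e^{\theta^2\ell^2/8}$ for all real $\theta$.

*Online gradient ascent* [20, Theorem 2.11, with the Euclidean regularizer]. Let $\mathcal O\subset\mathbb R^n$ be compact and convex, let $\eta>0$, and let $g_1,\dots,g_T\in\mathbb R^n$. Let $p_t$ be the Euclidean projection of $\eta\sum_{s<t}g_s$ onto $\mathcal O$. Then every $p\in\mathcal O$ satisfies
$$\sum_t\langle g_t,p\rangle\le\sum_t\langle g_t,p_t\rangle+\frac{\|p\|_2^2}{2\eta}+\eta\sum_t\|g_t\|_2^2.\tag{2}$$

*Two polynomial-time problems.* The Euclidean projection of a rational point onto a polytope given by rational inequalities can be computed in polynomial time [21]. So can a down-set of maximum total weight, for given integer weights on $P$ [22]. In running times, we count drawing a uniform integer from a given range as one step.

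## 4. The lower bound

**Theorem 1.** *Let $S$ be $m$-clustered. Every $(\varepsilon,\delta)$-differentially private mechanism with $\delta\le\varepsilon/30$ has risk at least $|S|/60$ on some down-set contained in ${\downarrow}S$.*

**Proof.** Let $C_1,\dots,C_r$ be the clusters. We first replace them by sets that can be switched independently. Put $H_i={\uparrow}C_i\cap{\downarrow}C_i$. If $x\in H_i$, $y\in H_j$ and $x\le y$, then an element of $C_i$ lies below an element of $C_j$, so $i=j$. In particular, the $H_i$ are disjoint. Let $T_i$ consist of the first $|C_i|$ elements of $H_i$ in a linear extension of $P$, and let $T=\bigcup_iT_i$.

Suppose that $x\in T_i$ and $x\le z\in{\downarrow}T$. Then $z\le y$ for some $y\in T$, and necessarily $y\in T_i$. Hence $z\in H_i$. Since $z$ comes no later than $y$, we have $z\in T_i$. So each $T_i$ is upward closed in ${\downarrow}T$, and
$$I_v={\downarrow}T\setminus\bigcup_{i:v_i=0}T_i$$
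is a down-set contained in ${\downarrow}S$. Apply Lemma 1 with $w_i=|C_i|$. □

## 5. The mechanism

In this section we fix a rational $\lambda\ge0$ and write $n=|P|$ and $\beta=\beta_{m,\lambda}(P)\ge0$. By definition,
$$|S|\le\beta+\lambda|{\downarrow}S|\quad\text{for every $m$-sparse }S.\tag{3}$$

**Theorem 2.** *There is an $\varepsilon$-differentially private mechanism $\mathcal M$ such that*
$$R(I,\mathcal M)\le2000\,(\beta+\lambda|I|)$$
*for every down-set $I$. Its running time is polynomial in $n$ and the bit length of $\lambda$.*

If $\lambda>1/2000$, it suffices to return the empty set. We therefore assume $\lambda\le1/2000$. Taking for $S$ a single minimal element then shows that $\beta\ge1/2$. The mechanism will not need to know $\beta$.

*Choosing the blocks.* A *grouping* $\Pi$ is a family of disjoint $m$-element subsets of $P$, called *blocks*, each of which has a greatest element. For $x$ in a block, $\operatorname{top}(x)$ denotes the greatest element of that block. Elements in no block are *loose*. For a down-set $I$, let $\operatorname{cut}(\Pi,I)$ be the number of $x\in I$ that are loose or have $\operatorname{top}(x)\notin I$. The next lemma takes the place of Dilworth's Theorem.

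**Lemma 2.** *One can compute in polynomial time groupings $\Pi_1,\dots,\Pi_T$ such that, for every down-set $I$,*
$$\frac1T\sum_{t=1}^T\operatorname{cut}(\Pi_t,I)\le\beta+\lambda|I|+1.$$

**Proof.** Let $\mathcal O$ be the polytope of all $p\in[0,1]^P$ with $p(x)\ge p(y)$ whenever $x\le y$. For a grouping $\Pi$, define the vector $g_\Pi$ by
$$\langle g_\Pi,p\rangle=\sum_{x\in P}\big(p(x)-p(\operatorname{top}(x))-\lambda p(x)\big),$$
where $p(\operatorname{top}(x))$ is read as 0 if $x$ is loose. Then $\|g_\Pi\|_2\le3n$. Every down-set $I$ lies in $\mathcal O$ and satisfies $\langle g_\Pi,I\rangle=\operatorname{cut}(\Pi,I)-\lambda|I|$.

We first show how to find, for a given $p\in\mathcal O$, a grouping with $\langle g_\Pi,p\rangle\le\beta$. Scan $P$ along a linear extension in which $p$ is non-increasing, and maintain a pool that is initially empty. When $x$ is scanned, add it to the pool. If the pool now contains at least $m$ elements $y\le x$, remove $m$ of them, including $x$, and make them a block. The elements left in the pool at the end are loose.

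After each step, every $x$ in the pool has fewer than $m$ pool elements $y\le x$. Indeed, this holds after the step in which $x$ was scanned, and no later element lies below $x$. So the pool is always $m$-sparse.

For $s\in[0,1)$, the set $P_s=\{x:p(x)>s\}$ is a down-set and an initial segment of the scan. Let $W_s\subseteq P_s$ be the pool after this segment has been scanned. Then $x\in W_s$ if and only if $p(x)>s\ge p(\operatorname{top}(x))$. By (3),
$$\langle g_\Pi,p\rangle=\int_0^1\big(|W_s|-\lambda|P_s|\big)\,ds\le\beta.$$

Now run online gradient ascent on $\mathcal O$ with $\eta=1/(18n^2)$ for $T=18n^3$ rounds. In round $t$, let $\Pi_t$ be the grouping just constructed for $p_t$, and put $g_t=g_{\Pi_t}$. Applying (2) with $p=I$ gives
$$\frac1T\sum_t\langle g_t,I\rangle\le\beta+\frac n{2\eta T}+9\eta n^2=\beta+1.$$
The points being projected have polynomial bit length, so every round takes polynomial time. □

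*Releasing the down-set.* On input $I$, the mechanism $\mathcal M$ proceeds as follows.

1. Draw $\Pi$ uniformly from $\Pi_1,\dots,\Pi_T$.
2. Independently for each block $B$, let $Y_B=3$ with probability $\frac13+\frac{|B\cap I|}{3m}$, and $Y_B=-3$ otherwise. Put $Y(x)=Y_B$ for $x\in B$, and $Y(x)=-1$ for loose $x$.
3. Return a down-set $J$ that maximizes $Y(J)=\sum_{x\in J}Y(x)$.

Step 1 does not depend on the input. Between adjacent inputs, the law of at most one $Y_B$ changes. Its two probabilities are at least $1/3$ and change by $1/(3m)$, so the likelihood ratio is at most $1+1/m\le e^\varepsilon$. Step 3 is post-processing. Hence $\mathcal M$ is $\varepsilon$-differentially private, and it runs in polynomial time.

*Bounding the error.* There are too many down-sets near $I$ for a direct union bound. We avoid this by enlarging the set of errors slightly at random. The enlargement is used only in the analysis.

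Let $(F,\preceq)$ be either $P\setminus I$ with the order of $P$, or $I$ with the reversed order. Put $\rho=e^{-1/(72m)}$. Given a down-set $D$ of $F$, mark each element of $F\setminus D$ independently with probability $1-\rho$, and let
$$D'=\{x\in F:\text{no }y\preceq x\text{ is marked}\}.$$
This is a down-set of $F$ that contains $D$. For a down-set $E$ of $F$, let $\omega(E)=(1-\rho)^{a}$, where $a$ is the number of minimal elements of $F\setminus E$.

**Lemma 3.** *For all down-sets $D,E$ of $F$, the following hold.*

1. *$\Pr[D'=E]\le\omega(E)$. Moreover, $\sum_E\omega(E)\rho^{|E|}=1$, where the sum is over all down-sets of $F$.*
2. *$\mathbb E|D'\setminus D|\le76\,(\beta+\lambda|I|+\lambda|D|)$.*

**Proof.** For $E\supseteq D$, we have $D'=E$ exactly when no element of $E\setminus D$ is marked and all minimal elements of $F\setminus E$ are marked. This has probability $\omega(E)\rho^{|E\setminus D|}$, which gives the inequality in part 1. Summing these probabilities for $D=\emptyset$ gives the identity.

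For part 2, let $h(x)$ be the number of $y\in F\setminus D$ with $y\preceq x$. Then
$$\mathbb E|D'\setminus D|=\sum_{x\in F\setminus D}\rho^{h(x)}.$$
We peel $G_1=F\setminus D$ into layers. Let $L_j$ consist of those $x\in G_j$ for which at most $m$ elements $y\in G_j$ satisfy $y\preceq x$, and put $G_{j+1}=G_j\setminus L_j$. Each $L_j$ is $m$-sparse and is a down-set of $G_j$, and the layers exhaust $G_1$.

Let $x\in L_j$ and $i<j$. More than $m$ elements $y\in G_i$ satisfy $y\preceq x$, and the first $m$ of them in a linear extension of $F$ belong to $L_i$. Hence $h(x)\ge(j-1)m$. With $r=\rho^m=e^{-1/72}$, this gives
$$\mathbb E|D'\setminus D|\le A:=\sum_{j\ge1}r^{j-1}|L_j|.$$
For both choices of $F$, the set ${\downarrow}L_j$, taken in $P$, lies in $I\cup D\cup L_1\cup\dots\cup L_j$. By (3),
$$|L_j|\le\beta+\lambda|I|+\lambda|D|+\lambda\sum_{i\le j}|L_i|.$$
Multiply by $r^{j-1}$ and sum over $j$. Since $1/(1-r)\le73$, we obtain
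$$A\le73\,(\beta+\lambda|I|+\lambda|D|+\lambda A).$$
Part 2 follows because $\lambda\le1/2000$. □

**Proof of Theorem 2.** It remains to bound the risk. Fix $I$ and condition on $\Pi$. Write
$$Y=\sigma+b+\xi,$$
where $\sigma$ equals $1$ on $I$ and $-1$ elsewhere, $\xi=Y-\mathbb EY$ is the noise, and $b=\mathbb EY-\sigma$ is the bias.

We first bound the bias. A loose element contributes 2 to $\|b\|_1$ if it lies in $I$, and 0 otherwise. A block $B$ with $|B\cap I|=\gamma m$ has $\mathbb EY_B=2\gamma-1$, so it contributes $4m\gamma(1-\gamma)$. This is zero if the greatest element of $B$ lies in $I$, and it is always at most $4|B\cap I|$. Therefore
$$\|b\|_1\le4\operatorname{cut}(\Pi,I).\tag{4}$$

We treat the two kinds of error by the same argument. Let $(F,D,\tau)$ be either $(P\setminus I,\ J\setminus I,\ -1)$ or $(I,\ I\setminus J,\ +1)$, with $F$ ordered as above. In both cases $D$ is a down-set of $F$, and $\sigma=\tau$ on $F$. Since $I\cap J$ and $I\cup J$ are down-sets, the optimality of $J$ gives $\tau Y(D)\le0$.

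Form $D'$ from $D$ using fresh randomness. As $|Y(x)|\le3$ for all $x$,
$$|D'|-\|b\|_1+\tau\xi(D')\le\tau Y(D')\le3|D'\setminus D|.$$
With $Z(E)=-\tau\xi(E)-|E|/2$, this becomes
$$\tfrac12|D'|\le3|D'\setminus D|+\|b\|_1+Z(D').\tag{5}$$

Next we show that $\mathbb EZ(D')\le0$. For a fixed set $E$, the variable $\xi(E)$ is a sum of independent centered terms, one for each block $B$, with ranges of length $6|B\cap E|$. Moreover, $\sum_B|B\cap E|^2\le m|E|$. Hoeffding's Lemma with $\theta=1/(18m)$ yields
$$\mathbb Ee^{\theta Z(E)}\le\exp\big(\tfrac92\theta^2m|E|-\tfrac12\theta|E|\big)=\rho^{|E|}.$$
By part 1 of Lemma 3, $\Pr[D'=E\mid Y]\le\omega(E)$ whatever the value of $Y$. Consequently,
$$\mathbb Ee^{\theta Z(D')}\le\sum_E\omega(E)\,\mathbb Ee^{\theta Z(E)}\le\sum_E\omega(E)\rho^{|E|}=1,$$
and Jensen's inequality gives $\mathbb EZ(D')\le0$.

Take expectations in (5), and use $D\subseteq D'$, (4) and part 2 of Lemma 3. We find
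$$\mathbb E|D|\le456\,(\beta+\lambda|I|+\lambda\,\mathbb E|D|)+8\operatorname{cut}(\Pi,I).$$
Since $456\lambda\le1/2$, it follows that $\mathbb E|D|\le912(\beta+\lambda|I|)+16\operatorname{cut}(\Pi,I)$. Finally, add the two kinds of error and average over $\Pi$. By Lemma 2 and $\beta\ge1/2$,
$$R(I,\mathcal M)\le1856\,(\beta+\lambda|I|)+32\le2000\,(\beta+\lambda|I|).\qquad\square$$

## 6. Comparing the two bounds

Recall that a poset has *dimension at most two* if its order is the intersection of two linear orders.

**Lemma 4.** *Every finite poset satisfies $\beta_{m,0}(P)\le256\,\alpha_m(P)\log(2m)$. If $P$ has dimension at most two, then $\beta_{m,0}(P)\le32\,\alpha_m(P)$.*

**Proof.** Let $S$ be a largest $m$-sparse set, let $S'$ be as in Proposition 1, and put $t=4m$ and $\ell=\lceil\log t\rceil+1$. Choose $j\in[\ell]$ uniformly, and mark each element of $S'$ independently with probability $p=2^{-j}$. Keep $x\in S'$ if exactly one marked element $z$ satisfies $z\le x$, and call $z$ the *label* of $x$.

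If $x\le y$ and both are kept, then the label of $x$ lies below $y$, so the two labels agree. Also, at most $t$ elements have a given label. Hence the kept set is $t$-clustered.

Fix $x\in S'$, and let $c\in[t]$ be the number of $z\in S'$ with $z\le x$. With probability $1/\ell$ we have $j=\lceil\log c\rceil+1$, and then $1/4<pc\le1/2$. In that case $x$ is kept with probability
$$pc(1-p)^{c-1}\ge pc(1-pc)\ge1/8.$$
So some outcome keeps at least $|S'|/(8\ell)$ elements. Truncating each cluster to at most $m$ elements retains at least a quarter of them. Thus $|S|\le64\,\ell\,\alpha_m(P)$, and $\ell\le4\log(2m)$.

Now let $P$ have dimension at most two. For $x\in S'$, let $u(x)$ be its position within $S'$ in the first linear order, and let $v(x)$ be its position in the reverse of the second. Two distinct elements are incomparable exactly when $u$ and $v$ rank them in the same way. Hence $|u(x)-v(x)|<t$ for all $x$. If $x<y$, then $u(x)<u(y)$ and $v(x)>v(y)$, which forces $u(y)-u(x)<2t$.

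Cut $S'$ into consecutive runs of length $2t$ according to $u$, the last one possibly shorter. The odd runs form an $8m$-clustered set, and so do the even runs. One of these sets has at least $|S|/4$ elements, and truncating its clusters retains at least an eighth of them. □

Theorem 1, Theorem 2 with $\lambda=0$, and Lemma 4 together give our main result.

**Theorem 3.** *There is an absolute constant $C$ such that, for every finite poset $P$, every $0<\varepsilon\le1$ and $m=\lceil1/\varepsilon\rceil$,*
$$\tfrac1{60}\,\alpha_m(P)\le R^\star(P,\varepsilon)\le C\,\alpha_m(P)\log(2m).$$
*If $P$ has dimension at most two, then $R^\star(P,\varepsilon)\le C\,\alpha_m(P)$. Both upper bounds are attained in time polynomial in $|P|$. The lower bound also holds under $(\varepsilon,\delta)$-differential privacy with $\delta\le\varepsilon/30$.*

For example, suppose that an integer partition $f$ is known to satisfy $\mu_i\le f_i\le\nu_i$ for two public partitions $\mu,\nu$. The possible inputs are the down-sets of the skew diagram $\nu/\mu$. Its order is the intersection of the two lexicographic orders. The minimax risk is therefore $\Theta(\alpha_m(\nu/\mu))$, uniformly in $\mu$, $\nu$ and $\varepsilon\le1$.

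Such a constant-factor statement fails for general posets.

**Theorem 4.** *For every $k\ge2$ there is a finite poset $P$ such that, with $m=2^{k^2}$ and $\varepsilon=1/m$,*
$$R^\star(P,\varepsilon)\ge\tfrac1{416}\,\alpha_m(P)\,(\log m)^{1/4}.$$
*The same lower bound holds under $(\varepsilon,\delta)$-differential privacy with $\delta\le\varepsilon/30$.*

**Proof.** Let $\Sigma=[2^k]\times\{0,1\}$, and equip $X=\Sigma^k$ with the Hamming distance $d_H$ over the alphabet $\Sigma$. Note that $|X|=2^km$. Order $P=X\times[k]$ by
$$(x,h)\le(y,h')\iff d_H(x,y)\le h'-h.$$
We show that the risk is at least $|X|\sqrt{k/3}/60$ and that $\alpha_m(P)\le4|X|$. The theorem follows, since $\sqrt k=(\log m)^{1/4}$ and $240\sqrt3<416$.

*The risk is large.* For $v\in\{0,1\}^{[k]\times[2^k]}$ and $x=((a_1,b_1),\dots,(a_k,b_k))\in X$, put
$$f_v(x)=\sum_{i=1}^k(b_i\oplus v_{i,a_i}),\qquad I_v=\{(x,h):h\le f_v(x)\}.$$
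Since $|f_v(x)-f_v(y)|\le d_H(x,y)$, each $I_v$ is a down-set. We have $\|I_u-I_v\|_1=\sum_x|f_u(x)-f_v(x)|$. If $u,v$ differ in one coordinate, this equals $|X|/2^k=m$.

Let $u,v$ differ in $q$ coordinates, and let $x$ be uniformly random. Given $a_1,\dots,a_k$, the difference $U=f_u(x)-f_v(x)$ is a sum of $c$ independent random signs, where $c\le k$ counts the $i$ with $u_{i,a_i}\ne v_{i,a_i}$. Its second moment is $c$ and its fourth moment is at most $3c^2$. By Hölder's inequality, the conditional expectation of $|U|$ is at least $\sqrt{c/3}\ge c/\sqrt{3k}$. Since $\mathbb Ec=q/2^k$, we get
$$\|I_u-I_v\|_1\ge qm/\sqrt{3k}.$$
Lemma 1 now applies with $k2^k$ weights equal to $m/\sqrt{3k}$, whose sum is $|X|\sqrt{k/3}$.

*Clustered sets are small.* The Loomis–Whitney inequality [23] states that $|A|^{k-1}\le\prod_i|\pi_i(A)|$ for $A\subseteq\Sigma^k$, where $\pi_i$ deletes coordinate $i$. So, for non-empty $A$, the number of points within distance 1 of $A$ is at least
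$$|\Sigma|\,|A|^{1-1/k}=|A|\,(|X|/|A|)^{1/k}.\tag{6}$$
This is at least $2|A|$ if $|A|\le m$.

Let $S$ be $m$-clustered. The fibre $S\cap(\{x\}\times[k])$ is a chain, so it lies in one cluster. Let $s(x)$ be its size, and let $X_C$ be the set of $x$ whose fibre is non-empty and lies in the cluster $C$. For $x\in X_C$ put $r(x)=\lfloor(s(x)-1)/2\rfloor$. Let $T_C$ be the union of the balls of radius $r(x)$ around the points $x\in X_C$.

The sets $T_C$ are disjoint. Indeed, let $x,y$ belong to different clusters, and let $l_x,u_x$ and $l_y,u_y$ be the lowest and highest levels of their fibres. Incomparability gives $d_H(x,y)>u_y-l_x$ and $d_H(x,y)>u_x-l_y$. Adding these inequalities, and using $u_x-l_x\ge2r(x)$ and $u_y-l_y\ge 2r(y)$, we get $d_H(x,y)>r(x)+r(y)$.

It thus suffices to show that $|C|\le4|T_C|$. This is clear if $|T_C|\ge m$. Otherwise, let $A_j=\{x\in X_C:r(x)\ge j\}$ for $j\ge0$. The neighbourhoods of $A_j$ of radius at most $j$ lie in $T_C$, so they have fewer than $m$ points. Applying (6) $j$ times gives $2^j|A_j|\le|T_C|$. Therefore
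$$|C|\le\sum_{x\in X_C}2(r(x)+1)=2\sum_{j\ge0}|A_j|\le4|T_C|.\qquad\square$$

## 7. Partitions in higher dimension

Down-sets of $\mathbb N^3$ are plane partitions. They arise from a two-way table of counts by sorting each row and then each column, and neither step increases $L_1$-distances [3, Proposition 1]. Let $R_d^\star(N,\varepsilon)$ be the minimax risk when the input is a down-set of $\mathbb N^d$ with at most $N$ cells and the output is any finite down-set. In this section $d\ge2$ is fixed, implied constants may depend on $d$, and $\Lambda=(\log 2m)^{d-1}$.

**Lemma 5.** *There is an integer $C_d$ such that every $m$-sparse $S\subset\mathbb N^d$ and every $K\ge1$ satisfy*
$$|S|\le C_d\big(K^{d-1}\Lambda m+|{\downarrow}S|/K\big).$$

**Proof.** Let $S'$ be as in Proposition 1. For $a\in\mathbb Z_{\ge0}^d$, consider the region $Q_a=\prod_i[2^{a_i},2^{a_i+1})$, which has $V_a=2^{a_1+\dots+a_d}$ cells. For a power of two $k\ge1$, put $s_a(k)=\prod_i\max\{1,2^{a_i}/k\}$. Let $k_a\ge 1$ be the least power of two with $s_a(2k_a)<2m$. We claim that
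$$|S'\cap Q_a|\le3d\,V_a/k_a.\tag{7}$$

This is trivial if $k_a=1$. Otherwise $s:=s_a(k_a)\ge2m$. Tile $Q_a$ by $V_a/s$ boxes with sides $\max\{1,2^{a_i}/k_a\}$. Call direction $i$ *long* if $2^{a_i}\ge k_a$; at least one direction is long. There are $k_a$ boxes along each long direction, and in the other directions the boxes have side 1.

Group the boxes into diagonals by advancing one box in all long directions at once. Each diagonal starts at a box that comes first in some long direction, so there are at most $dV_a/(sk_a)$ diagonals. Cells in different boxes of one diagonal are comparable. A diagonal therefore contains at most $s+4m\le3s$ cells of $S'$, which proves (7).

If $Q_a$ meets $S'$, then ${\downarrow}S$ contains the box $\prod_i(2^{a_i-1},2^{a_i}]$. These boxes are disjoint and have at least $V_a/2^d$ cells each. By (7), the regions with $k_a\ge K$ contain $O(|{\downarrow}S|/K)$ cells of $S'$ in total.

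Now fix a power of two $k<K$. If $k_a=k$, write $2^{a_i}=2k\cdot2^{b_i}$ with $b\in\mathbb Z^d$, and put $j=\sum_i\max\{b_i,0\}$. Then $2^j=s_a(2k)<2m$. For each $j$ there are at most $(j+1)^{d-1}$ choices of the positive part of $b$, and $\sum_{t\le0}2^t=2$. Hence
$$\sum_{a:k_a=k}V_a\le(2k)^d\,2^d\sum_{0\le j<\log2m}(j+1)^{d-1}2^j=O(k^d\Lambda m).$$
By (7), these regions contain $O(k^{d-1}\Lambda m)$ cells of $S'$. Since $d\ge2$, the sum over all powers of two $k<K$ is $O(K^{d-1}\Lambda m)$. □

**Theorem 5.** *For fixed $d\ge2$, all $N\ge1$ and all $0<\varepsilon\le1$,*
$$R^\star_d(N,\varepsilon)=\Theta\Big(\min\big\{N,\ (N\log(2/\varepsilon))^{1-1/d}\,\varepsilon^{-1/d}\big\}\Big).$$
*The upper bound is attained in time polynomial in $N$. The lower bound also holds under $(\varepsilon,\delta)$-differential privacy with $\delta\le\varepsilon/30$.*

**Proof.** The second term of the minimum has the same order as $N^{1-1/d}(\Lambda m)^{1/d}$.

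For the upper bound, return the empty set if $N\le\Lambda m$. Otherwise, let $P=\{x\in\mathbb N^d:x_1\cdots x_d\le N\}$. This is a down-set with at most $N^d$ elements that contains every input. Let $K\ge1$ be an integer within a factor 2 of $(N/(\Lambda m))^{1/d}$, and put $\lambda=C_d/K$. Lemma 5 gives $\beta_{m,\lambda}(P)\le C_dK^{d-1}\Lambda m$. By Theorem 2, the risk is
$$O(K^{d-1}\Lambda m+N/K)=O\big(N^{1-1/d}(\Lambda m)^{1/d}\big).$$

For the lower bound we use boxes of many aspect ratios, as Manurangsi [5] does for $d=2$. Let $\ell=\lfloor\log m\rfloor$. The number of vectors $b\in\mathbb Z^d_{\ge0}$ with sum $\ell$ is $H=\binom{\ell+d-1}{d-1}=\Theta(\Lambda)$. Choose $h\le H$ of them and an integer $k\ge1$.

For each chosen $b$, tile the region $\prod_i(k2^{b_i},2k2^{b_i}]$ by boxes with sides $2^{b_i}$, indexed by $[k]^d$. Select at least $k^{d-1}/d$ boxes whose index vectors have a common sum. Of two distinct vectors with equal sums, each exceeds the other in some coordinate. Applied to the index vectors, this shows that different selected boxes of one region are incomparable. Applied to the vectors $b$, it shows that different regions are incomparable. The selected boxes thus form an $m$-clustered set $S$ with
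$$|S|\ge hk^{d-1}2^\ell/d,\qquad|{\downarrow}S|\le hk^d\,2^{d+\ell}.$$

Put $\nu=N/2^{d+\ell}$. If $\nu\ge H$, take $h=H$ and $k=\lfloor(\nu/H)^{1/d}\rfloor$, so that $|S|=\Omega(N^{1-1/d}(\Lambda m)^{1/d})$. If $1\le\nu<H$, take $h=\lfloor\nu\rfloor$ and $k=1$, so that $|S|=\Omega(N)$. If $\nu<1$, let $S$ instead be any down-set with $\min\{N,m\}=\Omega(N)$ cells, viewed as one cluster. In every case $|{\downarrow}S|\le N$. Apply Theorem 1 to the poset ${\downarrow}S$, noting that intersecting the output with ${\downarrow}S$ preserves privacy and does not increase the error. □
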